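\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\one}{\mathbf 1}
\newcommand{\pu}{\overline p}
\newcommand{\pl}{\underline p}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}

\title{\bf A sharp distortion theorem for quadratic BSDEs\\
and the adjoint equation of robust optimal control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}
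We study the forward adjoint process of a scalar quadratic BSDE whose generator
has a Lipschitz $z$-gradient and a deterministic leading part. For generators
vanishing at $z=0$, we determine which positive and negative moments of this
process are finite for all terminal values in an interval of length $\ell$. The
moment of order $p$ is finite exactly when $\ell$ is less than the lifetime of an
explicit Riccati equation, and otherwise it is infinite for a generic terminal
value. If the generator depends only on $z$ and is homogeneous of degree two, a
symmetry links the two critical exponents and weak-type bounds hold at both. For
terminal values $\xi\le\xi'$ in the interval, the strict comparison theorem then
becomes
$c\,(\E[\xi'-\xi])^{K}\le Y'(0)-Y(0)\le C\,(\E[\xi'-\xi])^{1/K}$,
with an explicit $K$ that is optimal on both sides. For robust control problems
whose generators share a leading part, the adjoint process is Lipschitz in the
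model parameter below the critical exponent. We also construct an optimal control
whose adjoint process has no moment of the critical order.

\medskip\noindent{\bf Key words:} quadratic BSDE, adjoint equation, strict
comparison, reverse H\"older inequality, model uncertainty

\medskip\noindent{\bf AMS subject classifications.} 60H10, 93E20, 60G44

\section{Introduction}

The maximum principle for a recursive cost involves a forward adjoint equation,
which goes back to Peng \cite{Pe}. Hu and Wang \cite{HW} treated coefficients
depending on an unknown parameter $\theta\in\Theta$, and Hu, Ji and Xu \cite{HJX}
treated quadratic generators. Hao, Wen and Zhang \cite{HWZ} combined the two
features. Their system is
\begin{equation}\label{sys}
\left\{\begin{aligned}
dX_\theta&=b_\theta(t,X_\theta,\E X_\theta,v)\,dt+\sigma_\theta(t,X_\theta,v)\,dW,
&X_\theta(0)&=x,\\
dY_\theta&=-f_\theta(t,X_\theta,\E X_\theta,Y_\theta,Z_\theta,v)\,dt+Z_\theta^\top dW,
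&Y_\theta(T)&=\Phi_\theta(X_\theta(T),\E X_\theta(T)),
\end{aligned}\right.
\end{equation}
and the cost is
$J(v)=\sup_{Q\in\mathcal Q}\int_\Theta\E[\phi_\theta(X_\theta(T))+\gamma_\theta(Y_\theta(0))]\,Q(d\theta)$.
The forward adjoint process is
\begin{equation}\label{adj}
p_\theta(t)=-\partial_y\gamma_\theta(Y_\theta(0))\,
e^{\int_0^t\partial_yf_\theta\,ds}\,\Gamma_\theta(t),\qquad
\Gamma_\theta(t)=\mathcal E\Big(\int_0^\cdot\partial_zf_\theta^\top dW\Big)_t .
\end{equation}
Both the variational estimate \cite[Proposition 4.4]{HWZ} and the continuity of
$\theta\mapsto p_\theta$ in \cite[Lemma 5.2]{HWZ} are restricted by the
integrability of $\Gamma_\theta$.

We ask \emph{exactly which moments, positive and negative, this process has}. The
question has an equivalent form with no adjoint process in it: \emph{if the
terminal cost is raised on an event of probability $\varepsilon$, how large and
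how small can the change of the recursive cost be?}

Fix a model and a control, and write the backward equation as
\begin{equation}\label{bsde}
Y(t)=\xi+\int_t^Tf(s,Y(s),Z(s))\,ds-\int_t^TZ(s)^\top dW(s).
\end{equation}
Suppose that $\partial_zf$ is Lipschitz in $z$, that
$\partial_zf=\nabla g(z)+o(|z|)$ for a deterministic $g$, and that $f(t,y,0)=0$.
Put
\begin{equation}\label{R}
R(p,w)=\limsup_{|z|\to\infty}
\frac{|p\nabla g(z)-wz|^2-p|\nabla g(z)|^2+2wg(z)}{|z|^2},\qquad
\Lambda(p)=\int_{\R}\frac{dw}{R(p,w)^+},
\end{equation}
with $1/0=\infty$. When finite, $\Lambda(p)$ is the lifetime of the Riccati
equation $w'=R(p,w)$. We prove that $\E\,\Gamma(T)^p<\infty$ for all $\xi$ with
values in a given interval of length $\ell$ if and only if $\ell<\Lambda(p)$.

If $f=g$ is positively homogeneous of degree two, Euler's identity gives
\begin{equation}\label{Rh}
R(p,w)=\max_{|e|=1}\big\{w^2-2(2p-1)g(e)w+p(p-1)|\nabla g(e)|^2\big\}.
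\end{equation}
Define $K>1$ by $\Lambda(K/(K-1))=\ell$, or $K=1$ if $g$ is a multiple of $|z|^2$.
Then, for $\xi\le\xi'$ with values in the interval,
\begin{equation}\label{main}
c\,\big(\E[\xi'-\xi]\big)^{K}\le Y'(0)-Y(0)\le C\,\big(\E[\xi'-\xi]\big)^{1/K},
\end{equation}
and neither exponent can be improved. The form of \eqref{main} recalls Astala's
area distortion theorem \cite{As}, from which we borrow the name.

Equation \eqref{bsde} with bounded $\xi$ was solved by Kobylanski \cite{Ko}; for
strict comparison see Ma and Yao \cite{MY}. Its stability theory
\cite{BC,IR,HJX,HWZ} rests on the reverse H\"older inequality for the BMO
martingale $M=\partial_zf\cdot W$. The exponent $p_M$ of Kazamaki \cite{Ka}
exceeds $1$ by about $\exp(-\|M\|_{BMO}^2-2\|M\|_{BMO})$. With the usual a priori
bound on $\|M\|_{BMO}$, it yields an upper estimate as in \eqref{main} with $K$
doubly exponential in the size of $Y$. Geiss and Ylinen \cite{GY} refine the
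exponent by means of sliceable numbers. Delbaen and Tang \cite{DT} and Jackson
\cite{Ja} relate reverse H\"older inequalities to the solvability of linear
equations. For convex generators and unbounded data, an $L\log L$ bound is proved
in \cite{DHR} and used for control in \cite{HLW}. To our knowledge, the exact
exponents of a given generator, and the optimal form of strict comparison, have
not been determined.

Our method uses the fact that the same $Z$ drives both $Y$ and $\Gamma$. We look
for supermartingales $\Gamma^pu(Y)$, in the manner of Burkholder's special
functions \cite{Os}, and reduce the search to a Riccati equation by the classical
substitution $w=-u'/u$. Passing between moments of a density and distortion of
measure is a standard idea from the theory of weights \cite{CF}. Three
difficulties remain. (i) The extremal $Z$ is a discontinuous feedback of $Y$,
whose equation need not have a strong solution; we replace it by a switching
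strategy. (ii) At the critical exponent $u$ vanishes at the ends of the interval,
so a second test function is needed there. (iii) To be realized by an admissible
control, $Z$ must have moments of all orders, although $\int|Z|^2dt$ has to be
unbounded.

The contributions are as follows. First, we find the exact interval of finite
moments for each generator as above and each $\ell$, and show that a generic
terminal value has no other moments (Theorem \ref{th:mom}). Second, we obtain the
optimal exponents on both sides of the comparison theorem (Theorem \ref{th:dist}).
In the homogeneous case they coincide and are attained, by a symmetry and a
weak-type estimate (Theorem \ref{th:weak}); in general they differ. Third, for
\eqref{sys} with a common leading part, $\theta\mapsto p_\theta$ is Lipschitz below
the critical exponent, which cannot be reached even along an optimal control
(Theorems \ref{th:lip} and \ref{th:opt}). Our extremal terminal values are path
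dependent, and we do not claim that the exponents are sharp for Markovian ones.

Section 2 computes $K$ in two examples, and Section 3 formulates the problem.
Section 4 treats the moments of $\Gamma$, Section 5 the distortion theorem, and
Section 6 robust control.

\section{Two examples}

In this section $p>1$ and $K=p/(p-1)$. We write
$R_\lambda(w)=(w-p\lambda)(w-(p-1)\lambda)$.

\begin{example}[asymmetric risk-sensitive control]
Let $f=g=\frac12z^\top Az$, as in \cite{HJXX}. Let $a<b$ be the extreme
eigenvalues of the symmetric matrix $A$, with $b>0$ and $a\ne0$. Since
$R_\lambda(w)$ is convex in $\lambda$, \eqref{Rh} gives $R=\max(R_a,R_b)$. The
maximum is $R_b$ to the left of $w_0=p(p-1)(a+b)/(2p-1)$ and $R_a$ to the right.
It is everywhere positive exactly when $Ka<b$. Integrating on both sides of
$w_0$, we find that $K$ is determined by
\[
\ell=\frac1a\log\frac{Kb-a}{K(b-Ka)}+\frac1b\log\frac{K(Kb-a)}{b-Ka}.
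\]
For $a>0$, $K$ increases from $1$ to $b/a$ as $\ell$ goes from $0$ to $\infty$.
For $a=-b$, we get $K=e^{b\ell/2}$.
\end{example}

\begin{example}[exponential utility under a cone constraint]
Let $\mathcal C$ be a closed convex cone other than $\{0\}$ and $\R^d$, let
$\gamma>0$, and let $\vartheta$ be a bounded deterministic market price of risk.
The generator of \cite{HIM} is
\[
f(t,z)=\frac\gamma2\operatorname{dist}^2\Big(z+\frac{\vartheta(t)}\gamma,\mathcal C\Big)
-z^\top\vartheta(t)-\frac{|\vartheta(t)|^2}{2\gamma}.
\]
A similar generator appears in \cite[Example 2.2]{HWZ}. Subtracting $f(t,0)$
changes neither $\Gamma$ nor differences of solutions. The leading part is
$g=\frac\gamma2\operatorname{dist}^2(\cdot,\mathcal C)$, and
$|\nabla g|^2=2\gamma g$. The expression in \eqref{Rh} is therefore affine in
$\operatorname{dist}^2(e,\mathcal C)$, whose extreme values are $0$ and $1$. Hence
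$R=\max(R_0,R_\gamma)$, and for every such cone
\[
K-\frac1K+2\log K=\gamma\ell .
\]
So $K$ grows only linearly with $\ell$. The pricing density $\Gamma(T)$ is square
integrable for all claims in an interval of length $\ell$ if and only if
$\gamma\ell<\frac32+2\log2$.
\end{example}

\section{Problem formulation}

\subsection{Assumptions and known estimates}

Let $W$ be a $d$-dimensional Brownian motion on $[0,T]$, with augmented filtration
$(\mathcal F_t)$ and $\E_t=\E[\,\cdot\,|\mathcal F_t]$. We use the norms
$\|\varphi\|_{\mathcal S^q}=\|\sup_t|\varphi(t)|\|_{L^q}$ and
$\|\varphi\|_{\mathcal H^q}=\|(\int_0^T|\varphi|^2dt)^{1/2}\|_{L^q}$, and
$\|\varphi\cdot W\|_{BMO}^2=\sup_\tau\|\E_\tau\int_\tau^T|\varphi|^2dt\|_\infty$,
where $\tau$ runs over stopping times. The following two assumptions hold
throughout Sections 3--5.

\begin{assumption}\label{A1}
The generator $f(t,\omega,y,z)$ is progressively measurable and $C^1$ in $(y,z)$.
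For some $L>0$,
\[
|f(t,0,0)|+|\partial_yf(t,y,z)|+|\partial_zf(t,y,0)|\le L,\qquad
|\partial_zf(t,y,z)-\partial_zf(t,y,z')|\le L|z-z'|.
\]
\end{assumption}

\begin{assumption}\label{A2}
There is $g\in C^1(\R^d)$ with $g(0)=0$, called the \emph{leading part} of $f$,
such that $\sup_{t,\omega,y}|\partial_zf(t,y,z)-\nabla g(z)|=o(|z|)$ as
$|z|\to\infty$.
\end{assumption}

We call $f$ \emph{normalized} if $f(t,y,0)=0$. By the \emph{homogeneous case} we
mean that $f=g$ and $g(\lambda z)=\lambda^2g(z)$ for all $\lambda>0$. We use three
known facts, the first and third of which need only Assumption \ref{A1}.

\begin{itemize}
\item[(B1)] For bounded $\xi$, \eqref{bsde} has a unique solution with $Y$
bounded, and the comparison theorem holds. Both $\|Y\|_\infty$ and
$\|Z\cdot W\|_{BMO}$ are bounded in terms of $L$, $T$ and $\|\xi\|_\infty$
\cite{Ko,HT}. Given the bound on $Y$, the BMO bound follows from It\^o's formula
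for $e^{\lambda Y}$, so it holds on any filtered space carrying the equation.

\item[(B2)] If $M\in BMO$, then $\mathcal E(M)$ is a uniformly integrable
martingale. For $0<\lambda<\|M\|_{BMO}^{-2}$, the John--Nirenberg inequality
$\E_\tau e^{\lambda(\langle M\rangle_T-\langle M\rangle_\tau)}\le(1-\lambda\|M\|_{BMO}^2)^{-1}$
holds \cite{Ka}.

\item[(B3)] Let $(Y,Z)$ and $(Y',Z')$ correspond to data $(\xi,f)$ and $(\xi',f')$
with $|\xi|,|\xi'|\le N$. For each $q\ge1$ there are finite $q'$ and $C$,
depending only on $q,L,T,N$, such that
\[
\|Y-Y'\|_{\mathcal S^q}+\|Z-Z'\|_{\mathcal H^q}\le
C\,\Big\||\xi-\xi'|+\int_0^T|f-f'|(t,Y,Z)\,dt\Big\|_{L^{q'}} .
\]
This is \cite[Corollary 9]{BC} applied to the difference of the solutions.
\end{itemize}

For a bounded solution we set
\[
m(t)=\partial_zf(t,Y(t),Z(t)),\qquad \Gamma=\mathcal E(m\cdot W),\qquad
d\QQ=\Gamma(T)\,d\PP .
\]
The \emph{width} of $Y$ is $\sup_t\big(\esssup Y(t)-\essinf Y(t)\big)$. Throughout,
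$I$ is a compact interval of length $\ell>0$. We write $\X_I$ for the complete
metric space of $I$-valued $\mathcal F_T$-measurable random variables, with the
$L^1$ distance.

If $f$ is normalized, constants solve \eqref{bsde}, so $Y$ takes values in $I$
whenever $\xi\in\X_I$. If $\xi_k\to\xi$ in $\X_I$, then (B3) and Vitali's theorem
give $m_k\to m$ in $\mathcal H^2$. Consequently
\begin{equation}\label{conv}
\Gamma_k(T)\to\Gamma(T)\quad\text{in probability.}
\end{equation}

\subsection{The critical exponents}

Let
\[
\Pi_f(t,y,z;p,w)=|p\,\partial_zf-wz|^2-p|\partial_zf|^2+2wf ,
\]
and define $\Pi_g(z;p,w)$ in the same way, so that
$R=\limsup_{|z|\to\infty}|z|^{-2}\Pi_g$. Integrating Assumption \ref{A2} along
rays gives
\begin{equation}\label{fg}
\Pi_f=\Pi_g+o(|z|^2),\quad\text{uniformly in $(t,\omega)$ and in bounded $(y,w)$.}
\end{equation}
The functions $w\mapsto|z|^{-2}\Pi_g$, $|z|\ge1$, are equi-Lipschitz on bounded
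sets.

\begin{lemma}\label{le:exp}
{\rm(i)} The function $R$ is convex on $\R^2$, and
$|R(p,w)-w^2|\le C_p(1+|w|)$. Moreover $\Lambda(p)<\infty$ if and only if
$R(p,\cdot)>0$.

{\rm(ii)} The set $\{p:\Lambda(p)>\ell\}$ is an open interval
$(\pl,\pu)\supset[0,1]$, and $\Lambda=\ell$ at each finite endpoint.

{\rm(iii)} If $\nabla g(z)=\kappa z+o(|z|)$ for some $\kappa\in\R$, then
$(\pl,\pu)=\R$. Otherwise both endpoints are finite.

{\rm(iv)} If $g$ is positively homogeneous of degree two, then $\pl=1-\pu$.
\end{lemma}

\begin{proof}
(i) Each $\Pi_g(z;\cdot,\cdot)$ is convex, and $|\nabla g|\le C(1+|z|)$. This gives
the first two claims. In particular $R$ is locally Lipschitz, so a zero of
$R(p,\cdot)$ makes the integral diverge.

(ii) For $p\in[0,1]$ we have $R(p,0)\le0$, so $\Lambda(p)=\infty$. Let
$p_0\in\{0,1\}$ and $0<s<1$. Since $R(p_0,0)=0$, convexity gives
$R(p_0+s(p-p_0),sw)\le sR(p,w)$. After a change of variable,
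$\Lambda(p_0+s(p-p_0))\ge\Lambda(p)$. So the set is an interval, and it is open
because $\Lambda$ is lower semicontinuous by Fatou's lemma. At a finite endpoint
$p$ we have $\Lambda(p)\le\ell$, hence $R(p,w)\ge c(1+w^2)$. For $p'$ near $p$,
$|R(p',w)-R(p,w)|\le C|p'-p|(1+|w|)$. Thus $\Lambda$ is continuous at $p$ and
$\Lambda(p)=\ell$.

(iii) In the first case $R(p,w)=(w-p\kappa)(w-(p-1)\kappa)$, which has a zero. In
the second case $\limsup|z|^{-2}|\nabla g(z)-wz|^2$ never vanishes, so it is at
least $c(1+w^2)$. It differs from $p^{-2}R(p,pw)$ by at most $C(1+|w|)/|p|$.
Hence $\Lambda(p)=O(1/|p|)$ as $|p|\to\infty$.

(iv) By \eqref{Rh}, $R(1-p,-w)=R(p,w)$.
\end{proof}

We define the \emph{distortion exponents}
\[
K_+=\frac{\pu}{\pu-1},\qquad K_-=1+\frac1{|\pl|},
\]
with $K_\pm=1$ if $(\pl,\pu)=\R$. For homogeneous $g$ they have a common value $K$.

\begin{remark}
Without homogeneity the two exponents can differ. Let $d=1$ and $g(z)=z^2h$, where
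$h=2+\sin(3\log|z|)$. Then $g'(z)=z\mu$ with $\mu=2h+3\cos(3\log|z|)$. There is a
sequence $z\to\infty$ along which $\mu=h$ is constant. Along it,
$z^{-2}\Pi_g=(w-(p-1)h)^2+(p-1)h^2$. So $\Lambda(p)<\infty$ for every $p>1$, and
$K_+\to\infty$ as $\ell\to\infty$. On the other hand $R(0,-1)=-1$, so
$\Lambda(p)=\infty$ for all $p$ near $0$. Thus $K_-$ stays bounded.
\end{remark}

\section{Moments of the adjoint process}

Let $w$ be a $C^1$ function on an interval containing the values of $Y$ on
$[s,t]$, and let $u=\exp(-\int w)$. It\^o's formula for $p\log\Gamma+\log u(Y)$
gives
\begin{equation}\label{ito}
\begin{aligned}
\frac{\Gamma(t)^pu(Y(t))}{\Gamma(s)^pu(Y(s))}
={}&\mathcal E\Big(\int_s^\cdot\big(pm-w(Y)Z\big)^\top dW\Big)_t\\
&\times\exp\Big\{\frac12\int_s^t\Big[\Pi_f(r,Y,Z;p,w(Y))-w'(Y)|Z|^2\Big]dr\Big\}.
\end{aligned}
\end{equation}

\subsection{The interval of finite moments}

The first estimate does not require $f$ to be normalized.

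\begin{proposition}\label{pr:up}
Let $\pl<p<\pu$. Every bounded solution of width at most $\ell$ satisfies
$\E\sup_t\Gamma(t)^p\le C$. The constant depends only on
$p,\ell,L,T,\|\xi\|_\infty,g$ and the rate in Assumption \ref{A2}.
\end{proposition}

\begin{proof}
Since $x^p\le1+x^{p'}$ for $0\le p\le1<p'$, we may assume $p\notin[0,1]$. Choose
$\ell'\in(\ell,\Lambda(p))$. By monotone convergence there is $\varepsilon>0$ with
$\int dw/(R(p,w)^++\varepsilon)>\ell'$. Hence $w'=R(p,w)^++\varepsilon$ has a
$C^1$ solution on $[0,\ell']$. By \eqref{fg} and the equi-Lipschitz property,
$\Pi_f\le(R+\varepsilon)|z|^2$ for all large $|z|$, uniformly for bounded $(y,w)$.
So, for this $w$ or any translate of it, the bracket in \eqref{ito} is bounded
above by a constant.

Write $f(r,Y,Z)=f(r,Y,0)+\beta^\top Z$ with $\beta\cdot W\in BMO$. Girsanov's
theorem shows that, for $s\le t$ and $C_0=L(1+\|Y\|_\infty)$,
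\[
\essinf Y(t)-C_0(t-s)\le Y(s)\le\esssup Y(t)+C_0(t-s).
\]
Take a partition $(t_k)$ of $[0,T]$ with mesh at most $(\ell'-\ell)/(2C_0)$. On
each $[t_{k-1},t_k]$, $Y$ stays in a deterministic interval of length $\ell'$.
Apply \eqref{ito} there with a translate of $w$. The stochastic exponential is a
supermartingale and $u$ is bounded above and away from zero, so
$\E_{t_{k-1}}\Gamma(t_k)^p\le C\,\Gamma(t_{k-1})^p$. Iteration gives
$\E\,\Gamma(T)^p\le C$. Finally apply Doob's inequality, to $\Gamma$ if $p>1$ and
to the submartingale $\Gamma^{p/2}$ if $p<0$.
\end{proof}

Now let $p$ be a finite endpoint of $(\pl,\pu)$. Since $\Lambda(p)=\ell$, the
equation $w'=R(p,w)$ has a solution on the interior of $I$ that increases from
$-\infty$ to $+\infty$. Let $y_0$ be its zero, and set
\begin{equation}\label{u}
u(y)=\exp\Big(-\int_{y_0}^yw(x)\,dx\Big).
\end{equation}
Then $u$ increases up to $u(y_0)=1$ and decreases afterwards. It tends to $0$ at
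both ends of $I$, because $\int|w|\,dw/R(p,w)$ diverges at $\pm\infty$.

\begin{lemma}\label{le:low}
Let $f$ be normalized and let $p$ be a finite endpoint of $(\pl,\pu)$. For each
$n\ge2$ there is a solution $(Y_n,Z_n)$ of the equation on $[T/2,T]$, with values
$Y_n(t)\in I$ and $Y_n(T/2)=y_0$, such that
\[
\E_{T/2}\Big[\Big(\frac{\Gamma_n(T)}{\Gamma_n(T/2)}\Big)^p\Big]\ge\frac n4 .
\]
In the homogeneous case one can also arrange that
$|Z_n(t)|=(T-t)^{-1}\one_{\{t<\sigma_n\}}$ for a stopping time $\sigma_n<T$.
\end{lemma}

\begin{proof}
{\bf Step 1.} We choose the values of $Z$. The set $I_n=\{u\ge1/n\}$ is a compact
interval inside the interior of $I$. Fix $C_1$ such that
\begin{equation}\label{drift}
\big|-f+(p\,\partial_zf-w(y)z)^\top z\big|\le C_1|z|^2\qquad(y\in I_n,\ |z|\ge1).
\end{equation}
Put $\lambda=2C_1+2$, $B=e^{\lambda\ell}$ and $\varepsilon=1/(2B)$.

For each $y\in I_n$, the definition of $R$ provides arbitrarily large $z$ with
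$\Pi_g(z;p,w(y))\ge(w'(y)-\varepsilon/3)|z|^2$. Choose such vectors at the points
of a fine finite net of $I_n$. By \eqref{fg}, the equi-Lipschitz property and the
uniform continuity of $w$ and $w'$ on $I_n$, we obtain $\delta>0$ and a Borel map
$\zeta:I_n\to\R^d$ with finitely many values such that $|\zeta|^2>\max(1,4B/T)$
and
\begin{equation}\label{zeta}
\Pi_f(t,y',\zeta(y);p,w(y'))\ge(w'(y')-\varepsilon)|\zeta(y)|^2
\qquad(y,y'\in I_n,\ |y-y'|\le\delta).
\end{equation}

{\bf Step 2.} We construct the solution forward in time. Set $\tau_0=T/2$ and
$Y(\tau_0)=y_0$. From $\tau_k$ on, take $Z=\zeta(Y(\tau_k))$ and solve the
Lipschitz equation $dY=-f(t,Y,Z)\,dt+Z^\top dW$. Let $\tau_{k+1}$ be the first time
at which $|Y-Y(\tau_k)|=\delta$, or $Y\in\partial I_n$, or $t=T$. In the last two
cases the construction stops. The coefficients are bounded, so $Y$ makes only
finitely many moves of size $\delta$, and the construction stops at some time
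$\sigma\le T$. After $\sigma$ put $Z=0$, so that $Y$ is constant. Then $(Y,Z)$
solves \eqref{bsde} on $[T/2,T]$ with terminal value $Y(\sigma)\in I$.

{\bf Step 3.} Use \eqref{ito} on $[T/2,\sigma]$. The stochastic exponential there
has a bounded integrand, so it is the density of a probability $\widetilde\PP$.
Under $\widetilde\PP$, the drift of $Y$ is at most $C_1|Z|^2$ in absolute value,
by \eqref{drift}. It\^o's formula for $e^{\lambda Y}$ then gives
$\widetilde\E_{T/2}\int_{T/2}^\sigma|Z|^2dt\le B$. So the event
$G=\{\int_{T/2}^\sigma|Z|^2dt\le2B\}$ has conditional $\widetilde\PP$-probability
at least $1/2$. On $G$ we have $\sigma<T$, because $|\zeta|^2T/2>2B$, and hence
$u(Y(\sigma))=1/n$. By \eqref{ito} and \eqref{zeta},
\[
\E_{T/2}\Big[\Big(\frac{\Gamma(\sigma)}{\Gamma(T/2)}\Big)^p\Big]
\ge n\,e^{-\varepsilon B}\,\widetilde\PP(G\,|\,\mathcal F_{T/2})\ge\frac n4 .
\]
Since $x^p$ is convex, Jensen's inequality lets us replace $\sigma$ by $T$.

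In the homogeneous case, \eqref{drift} holds for all $z$, and \eqref{zeta} is
invariant under positive scaling of $\zeta$. We may therefore use
$Z=(T-t)^{-1}\zeta/|\zeta|$ in Step 2, and stop at the latest at a time $T_n<T$
with $\int_{T/2}^{T_n}(T-t)^{-2}dt>2B$. Step 3 is unchanged, with $\sigma<T_n$
on $G$.
\end{proof}

\begin{theorem}\label{th:mom}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $f$ be normalized.

{\rm(i)} If $\ell<\Lambda(p)$, then
$\sup_{\xi\in\X_I}\E\sup_t\Gamma(t)^p<\infty$.

{\rm(ii)} There is a dense $G_\delta$ set $\mathcal G\subset\X_I$ such that
$\E\,\Gamma(T)^p=\infty$ for every $\xi\in\mathcal G$ and every $p\in\R$ with
$\ell\ge\Lambda(p)$.
\end{theorem}

\begin{proof}
Part (i) is Proposition \ref{pr:up}. For (ii) it suffices to treat each finite
endpoint $p$ of $(\pl,\pu)$. By \eqref{conv} and Fatou's lemma, the sets
$F_k=\{\xi:\E\,\Gamma(T)^p\le k\}$ are closed. By Baire's theorem it remains to
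show that they have empty interior.

Let $\xi\in\X_I$ and $A\in\mathcal F_{T/2}$ with $\PP(A)>0$. Put
$\xi_n=\xi\one_{A^c}+Y_n(T)\one_A$, with $Y_n$ from Lemma \ref{le:low}, and let
$\Gamma^{(n)}$ be the corresponding exponential. Then
$\|\xi_n-\xi\|_{L^1}\le\ell\,\PP(A)$. By uniqueness, the solution with terminal
value $\xi_n$ equals $(Y_n,Z_n)$ on $A\times[T/2,T]$. By (B1),
$\E|\log\Gamma^{(n)}(T/2)|\le C$ uniformly in $n$. Jensen's inequality gives
\[
\E\,\Gamma^{(n)}(T)^p\ge\frac n4\,\E\big[\one_A\Gamma^{(n)}(T/2)^p\big]
\ge\frac n4\,\PP(A)\,e^{-C|p|/\PP(A)} .
\]
Choose first $\PP(A)$ small and then $n$ large.
\end{proof}

\subsection{Weak-type estimates at the critical exponents}

\begin{theorem}\label{th:weak}
Consider the homogeneous case, with $g$ not a multiple of $|z|^2$. There is $C$
such that, for all $\xi\in\X_I$ and $\lambda>0$,
\[
\PP\big(\Gamma(T)>\lambda\big)\le C\lambda^{-\pu},\qquad
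\QQ\big(\Gamma(T)^{-1}>\lambda\big)\le C\lambda^{-\pu}.
\]
\end{theorem}

\begin{proof}
Write $p=\pu$, which is finite by Lemma \ref{le:exp}. We may assume $\lambda>1$.
By \eqref{conv} and Fatou's lemma we may also assume that $\xi$ takes values in a
compact subinterval of the interior of $I$; no constant below depends on that
subinterval. By homogeneity, $\Pi_f\le R\,|z|^2$ for all $z$.

{\bf Step 1.} We estimate $\Gamma$ away from the ends of $I$. With $u$ from
\eqref{u}, identity \eqref{ito} shows that $\Gamma^pu(Y)$ is a positive
supermartingale starting at a value at most $1$. Let $I'$ be a compact subinterval
of the interior of $I$, and let
$\sigma_j=\inf\{t:\Gamma(t)\ge2^j,\ Y(t)\in I'\}$. The maximal inequality gives
$\PP(\sigma_j\le T)\le2^{-jp}/\min_{I'}u$. Therefore
\begin{equation}\label{occ}
\E\int_0^T\one_{\{\Gamma\ge2^j,\,Y\in I'\}}|Z|^2dt
\le\|Z\cdot W\|_{BMO}^2\,\PP(\sigma_j\le T)\le C\,2^{-jp}.
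\end{equation}

{\bf Step 2.} Near the ends we use the higher power $p+1$. Choose a smooth
$\tilde w:I\to[-1,1]$ whose derivative at both ends of $I$ exceeds
$\max_{|w|\le1}R(p+1,w)$. Choose $I'$ so that $\tilde w'\ge R(p+1,\tilde w)$ on
$I\setminus I'$. The function $\tilde u=\exp(-\int\tilde w)$ is bounded above and
away from zero on $I$. By \eqref{ito}, the drift of $\Gamma^{p+1}\tilde u(Y)$ is at
most $C\,\Gamma^{p+1}\one_{\{Y\in I'\}}|Z|^2$. Stopping at
$\tau=\inf\{t:\Gamma(t)\ge\lambda\}\wedge T$, we get
\[
\lambda^{p+1}\PP\big(\Gamma(T)>\lambda\big)
\le C+C\,\E\int_0^\tau\Gamma^{p+1}\one_{\{Y\in I'\}}|Z|^2dt .
\]
Before $\tau$ we have
$\Gamma^{p+1}\le1+\sum_{1\le2^j\le\lambda}2^{(j+1)(p+1)}\one_{\{\Gamma\ge2^j\}}$.
By \eqref{occ}, the right-hand side of the display is at most
$C+C\sum_{1\le2^j\le\lambda}2^j\le C\lambda$. This proves the first estimate.

{\bf Step 3.} The second estimate follows by symmetry. The process
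$\widehat W=\int_0^\cdot\nabla g(Z)\,dt-W$ is a Brownian motion under $\QQ$.
Euler's identity $z^\top\nabla g(z)=2g(z)$ gives
\[
d(-Y)=-g(Z)\,dt+Z^\top d\widehat W,\qquad
\Gamma^{-1}=\mathcal E\big(\nabla g(Z)\cdot\widehat W\big).
\]
So $(\QQ,\widehat W,-Y,Z,\Gamma^{-1})$ satisfies the same equations as
$(\PP,W,Y,Z,\Gamma)$, with $-I$ in place of $I$. Steps 1 and 2 used only It\^o's
formula and the BMO bound in (B1), so they apply to it.
\end{proof}

\section{The distortion theorem}

Call $\xi,\xi'\in\X_I$ \emph{ordered} if $\xi\le\xi'$ or $\xi'\le\xi$. For such a
pair we write
\[
\eta=|\xi'-\xi|,\qquad \Delta=|Y'(0)-Y(0)|,
\]
and $\Gamma$, $\QQ$ always refer to $\xi$. The next lemma shows that the
linearization at $\xi$ gives the order of magnitude of $\Delta$ even when $\eta$
is not small. Its proof is the exponential change of variable of \cite{Ko},
carried out under $\QQ$.

\begin{lemma}\label{le:lin}
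Let $f$ be normalized. There are $c,C>0$, depending only on $L,T,\ell$, such that
every ordered pair satisfies
$c\,\E[\Gamma(T)\eta]\le\Delta\le C\,\E[\Gamma(T)\eta]$.
\end{lemma}

\begin{proof}
By comparison, $U=\pm(Y'-Y)$ takes values in $[0,\ell]$ for one choice of sign.
Put $V=\pm(Z'-Z)$ with the same sign, and $W^{\QQ}=W-\int m\,dt$. Assumption
\ref{A1} gives
\[
dU=-h\,dt+V^\top dW^{\QQ},\qquad |h|\le LU+\tfrac L2|V|^2 .
\]
The functions $\psi_+(x)=e^{Lx}-1$ and $\psi_-(x)=1-e^{-Lx}$ are comparable to $x$
on $[0,\ell]$. Under $\QQ$, the drift of $\psi_+(U)$ is at least
$-L^2Ue^{LU}\ge-C\psi_+(U)$, and the drift of $\psi_-(U)$ is at most
$L^2U\le C\psi_-(U)$. Both processes are bounded. Hence
\[
\psi_+(\Delta)\le e^{CT}\E^{\QQ}\psi_+(\eta),\qquad
\psi_-(\Delta)\ge e^{-CT}\E^{\QQ}\psi_-(\eta),
\]
and the claim follows.
\end{proof}

\begin{theorem}\label{th:dist}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $f$ be normalized.

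{\rm(i)} If $\alpha>K_+$ and $\beta>K_-$, there are $c,C>0$ such that all ordered
pairs in $\X_I$ satisfy
\begin{gather}
c\,\big(\E\,\eta^{1/\beta}\big)^{\beta}\le\Delta\le C\,\big(\E\,\eta^{\alpha}\big)^{1/\alpha},
\label{d1}\\
c\,(\E\,\eta)^{\beta}\le\Delta\le C\,(\E\,\eta)^{1/\alpha}.\label{d2}
\end{gather}

{\rm(ii)} In the homogeneous case, \eqref{d2} also holds with $\alpha=\beta=K$.

{\rm(iii)} Fix any $\xi$ in the set $\mathcal G$ of Theorem \ref{th:mom}, and allow
the constants to depend on $\xi$. The upper bound in \eqref{d1} fails for
$1<\alpha\le K_+$, and the lower bound fails for $1<\beta\le K_-$. The upper bound
in \eqref{d2} fails for $1\le\alpha<K_+$, and the lower bound fails for
$1\le\beta<K_-$.
\end{theorem}

\begin{proof}
Write $\Gamma=\Gamma(T)$. By Lemma \ref{le:lin}, we may replace $\Delta$ by
$\E[\Gamma\eta]$.

(i) H\"older's inequality gives
\[
\E[\Gamma\eta]\le\|\Gamma\|_{L^{\alpha/(\alpha-1)}}\|\eta\|_{L^\alpha},\qquad
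\big(\E\,\eta^{1/\beta}\big)^\beta\le\E[\Gamma\eta]\,
\big(\E\,\Gamma^{-1/(\beta-1)}\big)^{\beta-1}.
\]
The conditions on $\alpha$ and $\beta$ say that $\alpha/(\alpha-1)<\pu$ and
$-1/(\beta-1)>\pl$. So \eqref{d1} follows from Theorem \ref{th:mom}(i). Since
$\eta\le\ell$, it implies \eqref{d2}.

(ii) If $g=\frac\kappa2|z|^2$, then $K=1$ and $\Gamma=e^{\kappa(\xi-Y(0))}$ lies
between $e^{-|\kappa|\ell}$ and $e^{|\kappa|\ell}$. Otherwise, Theorem
\ref{th:weak} gives, for every $\lambda>0$,
\[
\E[\Gamma\eta]\le\lambda\,\E\,\eta+\ell\,\E[\Gamma\one_{\{\Gamma>\lambda\}}]
\le\lambda\,\E\,\eta+C\lambda^{1-\pu}.
\]
For $\E\,\eta>0$, the choice $\lambda=(\E\,\eta)^{-1/\pu}$ yields
$\E[\Gamma\eta]\le C(\E\,\eta)^{1/K}$. The same computation under $\QQ$, with the
second weak-type estimate, yields
$\E\,\eta=\E^{\QQ}[\Gamma^{-1}\eta]\le C(\E[\Gamma\eta])^{1/K}$.

(iii) Suppose that one of the four bounds holds at $\xi$. Let $A$ be the event
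that $\xi$ lies in the lower half of $I$. If $0\le\eta\le\ell/2$, then
$\xi+\eta\one_A$ and $\xi-\eta\one_{A^c}$ belong to $\X_I$. Apply the bound and
Lemma \ref{le:lin} to both and add. The bound then holds, with another constant,
for $\E[\Gamma\eta]$ and every $0\le\eta\le\ell/2$.

The bounds in \eqref{d1} are homogeneous in $\eta$, so they extend to all bounded
$\eta\ge0$. Take $\eta=\Gamma^{1/(\alpha-1)}\one_{\{\Gamma\le n\}}$ in the upper
bound, or $\eta=\Gamma^{-\beta/(\beta-1)}\one_{\{\Gamma\ge1/n\}}$ in the lower
bound, and let $n\to\infty$. We get $\E\,\Gamma^{\alpha/(\alpha-1)}<\infty$ or
$\E\,\Gamma^{-1/(\beta-1)}<\infty$, respectively. For the stated exponents this
contradicts Theorem \ref{th:mom}(ii).

The bounds in \eqref{d2} become weaker as the exponents increase, so we may assume
$\alpha,\beta>1$. Take $\eta=\frac\ell2\one_{\{\Gamma>\lambda\}}$ in the upper
bound, or $\eta=\frac\ell2\one_{\{\Gamma<1/\lambda\}}$ in the lower bound. We get
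\[
\PP(\Gamma>\lambda)\le C\lambda^{-\alpha/(\alpha-1)}\qquad\text{or}\qquad
\PP(\Gamma^{-1}>\lambda)\le C\lambda^{-1/(\beta-1)} .
\]
If $\alpha<K_+$, the first estimate gives $\E\,\Gamma^{\pu}<\infty$. If
$\beta<K_-$, the second gives $\E\,\Gamma^{\pl}<\infty$. Both contradict Theorem
\ref{th:mom}(ii).
\end{proof}

\begin{remark}
The upper bounds extend to pairs that are not ordered, by comparison with
$\xi\wedge\xi'$ and $\xi\vee\xi'$. Thus, in the homogeneous case, $1/K$ is the
exact H\"older exponent of $\xi\mapsto Y(0)$ on $\X_I$ for the $L^1$ distance.
\end{remark}

\section{The adjoint equation of robust control}

We return to \eqref{sys}, with $\Theta$ a metric space with distance $\rho$. As in
\cite{HWZ}, an adapted control with values in a convex set $V$ is
\emph{admissible} if $\E\int_0^T|v|^kdt<\infty$ for every $k$.

\begin{assumption}\label{A3}
The following hold with one constant $L$, for all $\theta$.

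(i) The coefficients $b_\theta,\sigma_\theta$ are Lipschitz in $(x,x',v)$, and
$|b_\theta(t,0,0,v)|+|\sigma_\theta(t,0,v)|\le L(1+|v|)$. The functions
$\Phi_\theta$ and $\partial_y\gamma_\theta$ are bounded and Lipschitz.

(ii) For fixed $(x,x',v)$, the generator $f_\theta$ satisfies Assumptions \ref{A1}
and \ref{A2}, with $g$ and the rate independent of $(\theta,x,x',v)$. Moreover
$f_\theta$ is Lipschitz in $(x,x')$, and $\partial_yf_\theta,\partial_zf_\theta$
are Lipschitz in $(x,x',y,z)$.

(iii) All the functions named in (i) and (ii) are Lipschitz in $\theta$.
\end{assumption}

Apart from the common leading part, these conditions are contained in
\cite[Assumptions 1 and 2]{HWZ} when the constants there are uniform in $\theta$.

\begin{theorem}\label{th:lip}
Let Assumption \ref{A3} hold, and let $v$ be an admissible control for which every
$Y_\theta$ has width at most $\ell$. Then, for $1\le p<\pu$,
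\[
\sup_\theta\|p_\theta\|_{\mathcal S^p}<\infty,\qquad
\|p_\theta-p_{\tilde\theta}\|_{\mathcal S^p}\le C\rho(\theta,\tilde\theta).
\]
\end{theorem}

The hypothesis on the width always holds with
$\ell=2\sup_\theta\|Y_\theta\|_\infty$. If the generators vanish at $z=0$, it holds
with $\ell=\sup_\theta(\sup\Phi_\theta-\inf\Phi_\theta)$.

\begin{proof}
Fix $p'\in(p,\pu)$. Proposition \ref{pr:up} gives
$\sup_\theta\|\Gamma_\theta\|_{\mathcal S^{p'}}<\infty$. The other two factors in
\eqref{adj} are bounded, so the first claim follows.

Let $q\ge2$ be arbitrary, and write $\rho=\rho(\theta,\tilde\theta)$. The standard
estimate for Lipschitz SDEs gives
$\|X_\theta-X_{\tilde\theta}\|_{\mathcal S^q}\le C_q\rho$. By (B3), the same bound
holds for $Y_\theta-Y_{\tilde\theta}$ in $\mathcal S^q$ and for
$Z_\theta-Z_{\tilde\theta}$ in $\mathcal H^q$. Hence it holds for
$m_\theta-m_{\tilde\theta}$ in $\mathcal H^q$, and for the differences of the first
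two factors in \eqref{adj} in $\mathcal S^q$. Now
\[
\log\Gamma_\theta-\log\Gamma_{\tilde\theta}
=\int_0^\cdot(m_\theta-m_{\tilde\theta})^\top dW
-\frac12\int_0^\cdot(m_\theta-m_{\tilde\theta})^\top(m_\theta+m_{\tilde\theta})\,dt .
\]
By (B1) and (B2), $m_\theta$ is bounded in every $\mathcal H^q$. The
Burkholder--Davis--Gundy and Cauchy--Schwarz inequalities therefore give
$\|\log\Gamma_\theta-\log\Gamma_{\tilde\theta}\|_{\mathcal S^q}\le C_q\rho$. We
conclude with $|e^a-e^b|\le(e^a+e^b)|a-b|$ and H\"older's inequality, taking $q$
so large that $1/p'+1/q\le1/p$.
\end{proof}

The range $p<\pu$ cannot be enlarged in terms of $g$ and $\ell$ alone.

\begin{theorem}\label{th:opt}
Let $g$ be positively homogeneous of degree two, with Lipschitz gradient, and not
a multiple of $|z|^2$. For every $\ell>0$ there is a problem \eqref{sys} with
$f_\theta=g$, satisfying Assumption \ref{A3} and the assumptions of \cite{HWZ},
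that has an admissible optimal control for which, for every $\theta$, $Y_\theta$
has width at most $\ell$ and $\E|p_\theta(T)|^{\pu}=\infty$.
\end{theorem}

\begin{proof}
Take $y_0\in I$ from \eqref{u} with $p=\pu$. Let $\Theta=\{1,2\}$, and let
$\mathcal Q$ consist of all probabilities on $\Theta$. Let $V=\R\times\R^d$ and
$v=(v^0,v^1)$. In both models take
\[
X(t)=y_0+\int_0^tv^0ds+\int_0^t(v^1)^\top dW,\qquad
Y(T)=\Phi(X(T)),\qquad\phi_\theta=0 .
\]
Here $\Phi$ is smooth, compactly supported and equal to the identity on $I$. Let
$\gamma_1=-\gamma_2$ be smooth and compactly supported, with $\gamma_1(y)=y-y_0$ on
the range of $\Phi$. Then $J(v)=|Y(0)-y_0|$.

Take $(Y_n,Z_n)$ from the homogeneous case of Lemma \ref{le:low}. Since $Y_n$ takes
values in $I$, the BMO norms of $Z_n\cdot W$ are bounded uniformly in $n$. On
$\{\sigma_n>t\}$ we have $\int_{T/2}^T|Z_n|^2ds\ge(T-t)^{-1}-2/T$. So (B2) gives
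$\PP(\sigma_n>t\,|\,\mathcal F_{T/2})\le Ce^{-c/(T-t)}$, and for every $k$
\[
\E_{T/2}\int_{T/2}^T|Z_n|^kdt\le C\int_{T/2}^T(T-t)^{-k}e^{-c/(T-t)}dt<\infty
\qquad\text{uniformly in }n .
\]

Partition $\Omega$ into events $A_j\in\mathcal F_{T/2}$ with $\PP(A_j)=2^{-j}$,
$j\ge1$. Put $Z=0$ on $[0,T/2)$ and $Z=Z_{2^j}$ on $A_j\times[T/2,T]$. By the last
estimate, $\bar v=(-g(Z),Z)$ is admissible. The corresponding state $X$ stays in
$I$, so $(X,Z)$ solves the backward equation. Thus $Y=X$ has width at most $\ell$
and $Y(0)=y_0$. Hence $J(\bar v)=0$ and $\bar v$ is optimal. Finally,
$|p_\theta|=\Gamma$ and $\Gamma(T/2)=1$, so
\[
\E|p_\theta(T)|^{\pu}\ge\sum_{j\ge1}2^{-j}\cdot\frac{2^j}4=\infty.\qedhere
\]
\end{proof}

\begin{remark}
Lemma 5.1 of \cite{HWZ} places the adjoint process in $\mathcal S^p$ for every
$p>1$. Theorem \ref{th:opt} shows that $p$ must be restricted, even along an
optimal control, and Theorem \ref{th:lip} supplies a valid range under Assumption
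\ref{A3}. The duality computation behind the maximum principle of \cite{HWZ} needs
only some moment of order greater than one, so this restriction does not affect it.
\end{remark}

\begin{thebibliography}{99}\small
\bibitem{As} K. Astala, Area distortion of quasiconformal mappings,
\emph{Acta Math.} 173 (1994), 37--60.
\bibitem{BC} P. Briand and F. Confortola, BSDEs with stochastic Lipschitz
condition and quadratic PDEs in Hilbert spaces, \emph{Stochastic Process. Appl.}
118 (2008), 818--838.
\bibitem{CF} R. Coifman and C. Fefferman, Weighted norm inequalities for maximal
functions and singular integrals, \emph{Studia Math.} 51 (1974), 241--250.
\bibitem{DHR} F. Delbaen, Y. Hu and A. Richou, On the uniqueness of solutions to
quadratic BSDEs with convex generators and unbounded terminal conditions,
\emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 47 (2011), 559--574.
\bibitem{DT} F. Delbaen and S. Tang, Harmonic analysis of stochastic equations and
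backward stochastic differential equations, arXiv:0801.3505.
\bibitem{GY} S. Geiss and J. Ylinen, Decoupling on the Wiener space, related Besov
spaces, and applications to BSDEs, arXiv:1409.5322.
\bibitem{HWZ} T. Hao, J. Wen and Q. Zhang, A local maximum principle for robust
optimal control problems of quadratic BSDEs, arXiv:2401.07029.
\bibitem{HJX} M. Hu, S. Ji and R. Xu, A global stochastic maximum principle for
forward-backward stochastic control systems with quadratic generators,
arXiv:2010.10680.
\bibitem{HJXX} M. Hu, S. Ji, R. Xu and X. Xue, A BSDE approach to the asymmetric
risk-sensitive optimization and its applications, arXiv:2305.09430.
\bibitem{HW} M. Hu and F. Wang, Maximum principle for stochastic recursive optimal
control problem under model uncertainty, arXiv:1909.03479.
\bibitem{HIM} Y. Hu, P. Imkeller and M. M\"uller, Utility maximization in
incomplete markets, \emph{Ann. Appl. Probab.} 15 (2005), 1691--1712.
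\bibitem{HLW} Y. Hu, F. Li and J. Wen, A global stochastic maximum principle for
forward-backward stochastic control systems with quadratic convex generator and
unbounded terminal condition, arXiv:2609.21451.
\bibitem{HT} Y. Hu and S. Tang, Multi-dimensional backward stochastic differential
equations of diagonally quadratic generators, arXiv:1408.4579.
\bibitem{IR} P. Imkeller and G. dos Reis, Path regularity and explicit convergence
rate for BSDE with truncated quadratic growth, arXiv:0905.0788.
\bibitem{Ja} J. Jackson, The reverse H\"older inequality for matrix-valued
stochastic exponentials and applications to quadratic BSDE systems,
arXiv:2202.13886.
\bibitem{Ka} N. Kazamaki, \emph{Continuous Exponential Martingales and BMO},
Lecture Notes in Math. 1579, Springer, 1994.
\bibitem{Ko} M. Kobylanski, Backward stochastic differential equations and partial
differential equations with quadratic growth, \emph{Ann. Probab.} 28 (2000),
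558--602.
\bibitem{MY} J. Ma and S. Yao, On quadratic $g$-evaluations/expectations and
related analysis, arXiv:0905.3941.
\bibitem{Os} A. Os\c{e}kowski, \emph{Sharp Martingale and Semimartingale
Inequalities}, Birkh\"auser, 2012.
\bibitem{Pe} S. Peng, Backward stochastic differential equations and applications
to optimal control, \emph{Appl. Math. Optim.} 27 (1993), 125--144.
\end{thebibliography}

\end{document}
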